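# Tight Rate–Privacy–Query Tradeoffs for Black-Box Compression under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic codes can compress any purely differentially private mechanism with a constant-factor loss in privacy, but the known generic codes take exponential time. Diffusion-based codecs avoid this cost by encoding one step at a time, and their privacy certificate grows with the number of steps. We prove that this growth is unavoidable in the worst case for codes that use the mechanism as a black box.

We consider mechanisms that are $\epsilon$-private per pixel, with $\epsilon\le1$ and sufficiently many real-valued pixels. They emit $n$ symbols of $w$ bits, and their log-likelihood ratio to the uniform law is bounded by a fixed fraction of $nw$. For large $n$, the best exact code that makes $T\ge n^2$ model calls and is $L\epsilon$-private, $L\ge7$, saves $\Theta(\min\{nw,L(w+\log T)\})$ bits over sending the privatized output uncompressed. For continuous steps whose information budget is much larger than $\log(nT)$ bits each, the optimal privacy factor of exact codes with finite expected length is $(2+o(1))n$.

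Approximate privacy behaves differently. For the same mechanisms, stepwise coding is $(O(\epsilon\log(2/\delta)),\delta)$-private for any number of steps. This gives an exponential separation in model calls between the two notions.

## 1 Introduction

Differential privacy (DP) protects data by adding noise, and noise is expensive to store. Stochastic codes address this by privatizing and compressing in a single operation. The Poisson private representation (PPR; Liu et al., 2024) does so for every $\epsilon$-DP mechanism. Its length is close to the relative entropy between the mechanism and a reference model, and the decoder's view is $2\alpha\epsilon$-DP for a chosen $\alpha>1$. However, it examines a number of candidates that is exponential in the codelength.

Flamich et al. (2026) made PPR usable on images with DP-DiPP. Following DiffC (Theis et al., 2022), they encode a denoising path one step at a time and add up the privacy certificates of the steps. This sum has two sources. One is their mechanism, which spends fresh privacy budget at each step. That source is avoidable in principle: the forward noising path of a single privatized image is as private as that image. The other source is the code, which makes a new data-dependent selection at each step.

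This raises the question behind scalable private compression. *If the whole path is $\epsilon$-DP, can a generic code keep a guarantee of $O(\epsilon)$ while calling the model only polynomially often?*

We show that it cannot, unless it gives up almost all compression. Our lower bound allows arbitrary codebooks, lookahead, backtracking, unlimited computation between calls, and calls on inputs other than the true one. It is a worst-case bound over mechanisms, so it does not constrain a code designed for one particular mechanism.

The obstruction is that an encoder making few calls cannot notice rare branches of its codebook that contain too many likely codewords. Pure privacy then forces it to behave similarly when those branches are made more likely. If the privacy factor is small, the probabilities of its messages must then sum to more than one.

Our contributions are as follows:

- In Section 3, we state the optimal tradeoff between codelength, pure privacy and model calls for black-box codes. It is tight up to constants when the information budget is a fixed fraction of the raw length. It has a sharp leading constant in a high-precision regime. The proof is completed in Section 6.
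- In Section 4, we show that stepwise PPR attains this tradeoff. For purely private paths, we also give it an approximate DP certificate that does not depend on the number of steps.
- In Section 5, we prove the lower bound, which is the main technical result.

### 1.1 Notation

We write $\log$ and $\ln$ for binary and natural logarithms, and $|s|$ for the length of a string. We view the prefixes of strings in $\Sigma^n$ as the nodes of a tree, with the empty prefix as its root. A node is *below* each of its proper prefixes. For a distribution $P$ on the leaves, $P(v)$ is the probability of the prefix $v$, and $P(\cdot\mid v)$ is the corresponding conditional law. For positive distributions, we set
$$d(P,P')=\max_y\left|\ln\frac{P(y)}{P'(y)}\right|.$$

## 2 Background

### 2.1 Sequential Privacy Mechanisms

Inputs are images $x\in[0,1]^D$, and two images are *neighbors* if they differ in one pixel. A randomized map $M$ is $(\epsilon,\delta)$-DP if
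$$\mathbb P[M(x)\in E]\le e^\epsilon\,\mathbb P[M(x')\in E]+\delta$$
for all neighbors $x,x'$ and all events $E$. The case $\delta=0$ is pure $\epsilon$-DP (Dwork et al., 2006).

Outputs have $n$ steps in an alphabet $\Sigma$ of size $2^w$. The reference model $Q$ is uniform on $\Sigma^n$. One can think of a step as the quantized innovation that drives one denoising step of a generative model. Privatizing first and then coding losslessly under $Q$ costs $nw$ bits.

Fix an information budget $K$. A *target* is a distribution $P$ with $2^{-K}\le P/Q\le2^K$, so that $D_{\rm KL}[P\|Q]\le K$ bits. An *admissible mechanism* assigns a target $P_x$ to each image, with $d(P_x,P_{x'})\le\epsilon$ for all neighbors.

### 2.2 Compressing Privacy Mechanisms

Generic compressors for private mechanisms were developed by Bassily and Smith (2015), Feldman and Talwar (2021), Shah et al. (2022) and Liu et al. (2024). Fast codes are known for mechanisms with special structure, such as additive Laplace noise (Shahmiri et al., 2024).

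Existing computational lower bounds concern channel simulation without privacy. Agustsson and Theis (2020) prove a conditional hardness result. Block and Polyanskiy (2023) and Flamich and Wells (2024) bound the number of proposal samples. These bounds do not rule out efficient codes that have access to conditional distributions, which is the access DiffC exploits.

On the privacy side, Bang and Lee (2026) show that keeping the privacy parameter of a randomized response mechanism exactly unchanged requires a doubly logarithmic number of bits. Like theirs, our proof chooses an input after fixing the public randomness and then sums message probabilities, in the tradition of packing arguments (Hardt and Talwar, 2010). Linder et al. (2025) prove query lower bounds for privately evaluating an untrusted black-box function. Our black box is promised to be private, so sampling from it privately is easy, and the difficulty comes only from compression. We know of no earlier lower bound that relates codelength, privacy and model calls.

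### 2.3 The Poisson Private Representation

Let a law $\nu$ have density $r$ with respect to a proposal $q$. The common randomness consists of independent samples $M_k\sim q$ and the arrival times $\tau_k$ of a unit-rate Poisson process. Given $\alpha>1$, the encoder privately draws an index $I$ with
$$\mathbb P[I=k\mid (M_i,\tau_i)_i]\propto (r(M_k)/\tau_k)^\alpha .$$
Liu et al. (2024, Proposition 4.2 and Theorem 4.3) prove that
$$M_I\sim\nu,\qquad \mathbb E[\log I]\le D_{\rm KL}[\nu\|q]+\gamma_\alpha,\qquad \gamma_\alpha=\frac{\log3.56}{\min\{(\alpha-1)/2,1\}}.\tag{1}$$
We send $I$ with the Elias delta code. It is prefix-free and uses at most $\log I+2\log(\log I+1)+1$ bits.

## 3 Black-Box Stochastic Codes

PPR needs no description of the mechanism beyond its likelihoods. The next definition captures this property.

**Definition 1 (Black-box code).** A *call* specifies any image $x$ and any non-leaf node $v$. It returns $P_x(v')$ for all children $v'$ of $v$.

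A *black-box code* consists of common randomness $Z$, an encoder and a decoder. The encoder uses private coins to map $(x,Z)$ to a bitstring $S$. The decoder maps every pair $(s,z)$ to $\Sigma^n$ using finitely many calls. The code may depend on all numerical parameters, but it depends on the mechanism only through calls.

It is an *$(L,T,\beta)$-code* if, for every admissible mechanism:

1. the map $x\mapsto(Z,S)$ is $L\epsilon$-DP;
2. for every $x$, the encoder makes at most $T$ calls in expectation;
3. for every $x$, the decoded output is within total variation distance $\beta$ of $P_x$.

Its *length* $\ell$ is the supremum of $\mathbb E|S|$ over admissible mechanisms and inputs. The code is *exact* if $\beta=0$.

Any coins used by the decoder can be included in $Z$. Let $\mathrm{Sav}(L,T)$ be the supremum of $nw-\ell$ over exact $(L,T,0)$-codes. This is the number of bits that joint privatization and compression can save. Throughout, we assume
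$$0<\epsilon\le1,\qquad L\ge1,\qquad D\ge K^3/\epsilon^2 .\tag{2}$$

We also consider *continuous steps*. Here $\Sigma$ is a standard Borel space, $Q$ is a product of atomless laws (Gaussian or Laplace, for example), and calls return density ratios with respect to $Q$.

**Theorem 3.1.** *Under (2), the following hold.*

1. ***Tradeoff:** Let $K=\kappa nw$ for a fixed $\kappa\in(0,1)$. If $T\ge n^2$, $L\ge7$ and $n$ is large enough in terms of $\kappa$, then*
$$\mathrm{Sav}(L,T)=\Theta_\kappa\big(\min\{nw,\;L(w+\log T)\}\big).$$
*Moreover, every $(L,T,\beta)$-code satisfies*
$$\ell\ge(1-\beta)nw-31L\,(w+48\kappa^{-1}\log T).\tag{3}$$

2. ***Leading constant:** If $T\ge\max\{n,16\}$, $\log T=o(K/n)$, $K/n=o(w)$ and $L\to\infty$, then*
$$\mathrm{Sav}(L,T)=(1+o(1))\,w\min\{n,L/2\}.$$

3. ***Continuous steps:** If $K/n\to\infty$ and $\log(nT)=o(K/n)$, then every $(L,T,\beta)$-code of finite length has $L\ge(2(1-\beta)-o(1))\,n$. For every $\alpha>1$, there is an exact code of finite length with $T=n$ and $L=2\alpha n$.*

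For binary steps, part 1 says that polynomially many calls and a constant privacy factor save only $O(\log n)$ of the $n$ bits. With unlimited calls, PPR saves $(1-\kappa)n-O(\log n)$ bits.

## 4 Stepwise PPR

The codes that attain Theorem 3.1 apply PPR to groups of steps, as DP-DiPP does, and may leave some groups uncompressed.

**Definition 2 (Stepwise PPR).** Partition the steps into $m$ consecutive groups, and fix $1\le j\le m$. Use the common randomness to choose $j$ cyclically consecutive groups, starting at a uniformly random group. Then process all groups in order, each conditionally on the prefix decoded so far. Encode each chosen group by PPR with fresh common randomness and proposal $Q$. Sample every other group privately and send it verbatim.

**Theorem 4.1.** *For every admissible mechanism and every $\alpha>1$, stepwise PPR is exact and has the following properties.*

1. ***Codelength:***
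$$\mathbb E|S|\le nw-\frac jm(nw-K)+j\Big(\gamma_\alpha+1+2\log\big(K/m+\gamma_\alpha+1\big)\Big).$$
2. ***Pure guarantee:** The pair $(Z,S)$ is $(2\alpha j+3)\epsilon$-DP. If $j=m$, it is $2\alpha m\epsilon$-DP.*
3. ***Approximate guarantee:** If $j=m$, then $(Z,S)$ is $\big(8\alpha\epsilon\lceil\ln(1/\delta)\rceil,\delta\big)$-DP for every $\delta\in(0,1)$.*

*For $j=m$, the terms in $w$ cancel, and the statements also hold for continuous steps.*

*Proof.* Exactness follows from (1), one group at a time.

**Codelength.** The decoded path has law $P_x$ whichever groups are chosen, and each group is chosen with probability $j/m$. By the chain rule, the expected conditional relative entropies of the groups sum to at most $K$. The bound follows from (1) and the concavity of the logarithm.

**Pure guarantee.** Let $P,P'$ be the targets of two neighbors. Put $\Lambda(v)=\ln(P(v)/P'(v))$, which lies in $[-\epsilon,\epsilon]$.

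Consider a PPR group $t$ that follows the prefix $v$. Let $r,r'$ be the two conditional densities, and let $\xi=\ln(r/r')$. The range of $\xi$ has length at most $2\epsilon$. The group contributes
$$X_t=\alpha\xi(M_I)+\ln\frac{U'}{U},\qquad U=\sum_k\Big(\frac{r(M_k)}{\tau_k}\Big)^\alpha,\quad U'=\sum_k\Big(\frac{r'(M_k)}{\tau_k}\Big)^\alpha$$
to the log-likelihood ratio of the decoder's view. Since $U'/U$ is a weighted average of values of $e^{-\alpha\xi}$, we have $|X_t|\le2\alpha\epsilon$.

A run of verbatim groups from $v$ to $v'$ contributes $\Lambda(v')-\Lambda(v)$. There are at most two such runs, and if there are two, one starts at the root. Together they contribute at most $3\epsilon$.

**Approximate guarantee.** In this part, relative entropy is in nats. By the Poisson mapping theorem, $\{\tau_k/r(M_k)\}$ and $\{\tau_k/r'(M_k)\}$ are both unit-rate Poisson processes. Hence $U$ and $U'$ have the same positive stable law, whose logarithm is integrable, and $\mathbb E\ln(U'/U)=0$.

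Given any history that decodes to $v$, the expected sum of the remaining $X_t$ under $P$ is therefore
$$\alpha D_{\rm KL}[P(\cdot\mid v)\|P'(\cdot\mid v)]\le\alpha\min\{2\epsilon,\epsilon^2/2\}.\tag{4}$$
Both bounds hold because the conditional log-likelihood ratio lies in an interval of length $2\epsilon$ containing $0$. The second uses Hoeffding's lemma.

We finish with a stopping argument in the style of John and Nirenberg (1961). Let $h=6\alpha\epsilon$. Given the history, let $q$ and $q'$ be the probabilities, under $P$ and $P'$, that some partial sum of the remaining increments exceeds $h$. Stopping at the first passage gives $q'\le e^{-h}q$. By data processing, the left side of (4) is at least
$$q\ln\frac q{q'}+q'-q\ \ge\ q(h-1+e^{-h})\ \ge\ \frac{qh^2}{2+h}.$$
Consequently,
$$q\le\frac{\alpha\epsilon^2}{h^2}+\frac{2\alpha\epsilon}{h}\le\frac1{36}+\frac13<\frac1e .$$
Restart the argument after each passage. Each passage raises the sum by at most $h+2\alpha\epsilon=8\alpha\epsilon$. Hence $\mathbb P[\sum_tX_t>8\alpha\epsilon k]\le e^{-k}$ for every integer $k\ge1$. Take $k=\lceil\ln(1/\delta)\rceil$. ∎

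## 5 A Lower Bound for All Black-Box Codes

The next theorem says that a code can save only about $L/2$ steps' worth of bits when the steps are large compared with $\log T$.

**Theorem 5.1.** *Assume (2). Let $A\ge\max\{16,n,T\}$ and $a=\log A$, and let $b$ satisfy $5a<b\le\min\{w/8,\,K/(3n)\}$. Then every $(L,T,\beta)$-code has*
$$\ell\ge\Big(1-\beta-\frac6A\Big)nw-j_*(w+8b)-9b,\qquad\text{where } j_*=\frac L2\cdot\frac{b+16a}{b-5a}.$$

For the rest of this section, set
$$N=2^w,\qquad\lambda=2^{-b},\qquad\theta=A^2\lambda,\qquad p=\frac1{2A^2},\qquad\Gamma=2^{L(b/2+6a)}.$$
The hypotheses give
$$b>20,\qquad K>60,\qquad\lambda<A^{-5},\qquad N\ge\lambda^{-8},\qquad\theta/p\le2^{-(b-5a)}<1.$$

### 5.1 From Mechanisms to Targets

We first show that calls on other images do not help. Say that two targets are *linked* if they are the endpoints of a curve of targets $(P_t)_{t\in[0,1]}$ with
$$d(P_t,P_{t'})\le\big(\tfrac b2\ln2+3\big)|t-t'|.$$

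**Lemma 5.2.** *There are a decoder $\mathrm{dec}_0$ that makes no calls, and an encoder that sees only $z$ and calls to a single target $P$, with the following properties.*

1. ***Performance:** For every target $P$, the expected length is at most $\ell$, the expected number of calls is at most $T$, and the decoded law is within $\beta$ of $P$.*
2. ***Stability:** For fixed $z$, let $\pi_P(s)$ be the probability of sending $s$. Let $\bar\pi_P(s)$ be the probability of sending $s$ after at most $A^2$ calls. If $P$ and $P'$ are linked, then for almost every $z$ and every $s$,*
$$\bar\pi_P(s)\le2\Gamma\,\pi_{P'}(s).\tag{5}$$

*Proof.* We build a mechanism that equals $P$ at one random image and fades to $Q$ away from it. For $r\in[2^{-K},2^K]$ and $\omega\in[0,1]$,
$$\big|\partial_\omega\ln(1-\omega+\omega r)\big|\le\frac1{\omega+2^{-K}}+\frac1{1-\omega+2^{-K}}.$$
The right side integrates over $[0,1]$ to $2\ln(1+2^K)\le1.5K$. Put $R=\lfloor2Kb/\epsilon\rfloor$ and divide this integral into $R$ equal parts, at points $1=\omega_0>\dots>\omega_R=0$. Set $\omega_\rho=0$ for $\rho>R$. For every target $P$, the mixtures
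$$P^{[\rho]}=\omega_\rho P+(1-\omega_\rho)Q$$
are targets, and they satisfy $d(P^{[\rho]},P^{[\rho+1]})\le\epsilon/b$.

Hence $\mathcal M_{P,c}(x)=P^{[\mathrm{dist}(x,c)]}$ is admissible, where $\mathrm{dist}$ counts differing pixels. The new encoder privately draws a uniform image $c$ and runs the given encoder on input $c$ with mechanism $\mathcal M_{P,c}$. A call at a node $v$ is answered by one call to $P$ at $v$. We let $\mathrm{dec}_0$ be the given decoder run with the constant mechanism $Q$.

**Performance.** For fixed $z$, the runs that define $\mathrm{dec}_0(\cdot,z)$ call only countably many images. Almost surely, each of them differs from $c$ in all $D\ge R$ pixels, and $\mathcal M_{P,c}$ equals $Q$ there. So the given decoder agrees with $\mathrm{dec}_0$, and the three guarantees follow by averaging over $c$.

**Stability.** Discretize the curve into targets $P'=P_0,P_1,\dots,P_k=P$ with consecutive distances at most $(1-1/b)\epsilon$. We can take
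$$k=\left\lceil\frac{\frac b2\ln2+3}{(1-1/b)\epsilon}\right\rceil.$$
Set $P_i=P$ for $i>k$, and put $k_0=\lceil\log(2A^2)\rceil$ and $k'=k+k_0$. Using $\epsilon\le1$, $b>20$ and $a\ge4$, we get
$$\epsilon k'\log e\le b/2+3a+10\le b/2+6a.$$
Thus $e^{L\epsilon k'}\le\Gamma$. Also $k'\le1.2b/\epsilon$, so $2k'R\le5Kb^2/\epsilon^2\le D$.

Choose a uniform set $B$ of $k'$ pixels, and obtain $c'$ from $c$ by resampling the pixels in $B$. Define
$$\mathcal M(x)=P_{h(x)}^{[\rho(x)]},\qquad h(x)=\#\{i\in B:x_i=c_i\},\qquad\rho(x)=\#\{i:x_i\notin\{c_i,c_i'\}\}.$$
Changing one pixel changes each of $h$ and $\rho$ by at most one. Mixing with $Q$ does not increase $d$, so $\mathcal M$ is admissible. By group privacy, the probability of $s$ under $\mathcal M$ on input $c$ is at most $\Gamma$ times its probability on input $c'$. By Fubini's theorem, for almost every $z$ we may average this inequality over $(c,B,c')$. It remains to evaluate the two sides.

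A run on $c'$ with $\mathcal M_{P',c'}$ almost surely never guesses a value $c_i$ with $i\in B$. All its calls then have $h(x)=0$ and $\rho(x)=\mathrm{dist}(x,c')$, so $\mathcal M$ gives the same answers. The averaged probability on input $c'$ is therefore $\pi_{P'}(s)$.

Now fix a run on $c$ with $\mathcal M_{P,c}$ that makes at most $A^2$ calls. It is independent of $B$ and of the resampled values. Almost surely, all its calls have $\rho(x)=\mathrm{dist}(x,c)$. The answer of $\mathcal M$ can differ only if $x$ changes fewer than $R$ pixels of $c$, more than $k_0$ of which lie in $B$. For one call, this has probability at most
$$\binom{k'}{k_0}(R/D)^{k_0}\le2^{-k_0}\le\frac1{2A^2}.$$
So the run is unchanged with probability at least $1/2$. The averaged probability on input $c$ is therefore at least $\bar\pi_P(s)/2$. ∎

This lemma is the only place where we use real-valued pixels or the bound on $D$. Suppose that the encoder sees $x$ only through $P_x$ and the decoder makes no calls, as in PPR and its step-limited version. Then (5) follows directly by applying privacy along the chain $P_0,\dots,P_k$, for any $D\ge1$.

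### 5.2 Checkpoints and a Random Target

Let $\ell_0=nw-j_*(w+8b)-8b-1$. We may assume $\ell_0\ge0$, since otherwise Theorem 5.1 is trivial. Call a message *short* if $|s|\le\ell_0$.

Fix $z$ and write $y_s=\mathrm{dec}_0(s,z)$. Let $\mu$ be uniform on the set $\{y_s:s\text{ short}\}$, which has fewer than $2^{\ell_0+1}$ elements. Define
$$\sigma(v)=\log\frac{\mu(v)}{Q(v)}\in[-\infty,\infty).$$
This measures how many bits the codebook has saved by the time it reaches $v$. It is zero at the root and increases by at most $w$ per step.

We define *checkpoints* recursively. The root is a checkpoint. The *successors* of a checkpoint $u$ are the first nodes $v$ below $u$, along each path, with $\sigma(v)\ge\sigma(u)+8b$. These are checkpoints too. Let $H(u)$ be the set of leaves at or below a successor of $u$.

For a short message $s$, let $J_s$ be the number of non-root checkpoints on the path to $y_s$. From one checkpoint to the next, $\sigma$ increases by less than $w+8b$. Therefore
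$$j_*(w+8b)+8b<\sigma(y_s)<J_s(w+8b)+8b,\qquad\text{and so}\qquad J_s>j_*.\tag{6}$$

Next, independently of $z$, give each non-root node an independent weight $f(v)$. The node is *heavy*, with $f(v)=1$, with probability $\theta$. Otherwise it is *light*, with $f(v)=\lambda$. Let $P_f$ choose each child with probability proportional to its weight. Every one-step density ratio lies in $[\lambda,1/\lambda]$, so $d(P_f,Q)\le nb\ln2$ and $P_f$ is a target.

Call $f$ *regular* if $P_f(H(u)\mid u)\le e\lambda^2$ for every checkpoint $u$.

**Lemma 5.3.**

1. ***Heavy paths:** If $Y\sim P_f$, then the probability over $f$ and $Y$ that the path to $Y$ contains a light node is at most $3/A$.*
2. ***Regularity:** For each $z$, the weights are regular with probability at least $1-1/A$.*

*Proof.* **Heavy paths.** The weights of a node's children are independent of the event that the path reaches that node. By Chebyshev's inequality, fewer than $\theta N/2$ children are heavy with probability at most $4/(\theta N)$. Otherwise, a light child is chosen with probability at most $2\lambda/\theta=2/A^2$. Summing over the $n\le A$ steps gives at most $3/A$.

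**Regularity.** Fix a non-leaf node $v$ with $\mu(v)>0$. For each child $v'$, put $\psi(v')=2^{(\sigma(v')-\sigma(v))/4}$. These numbers lie in $[0,N^{1/4}]$, and their average is at most $1$ by Jensen's inequality. The sum
$$\sum_{v'}f(v')\big(\psi(v')-1-1/n\big)$$
therefore has mean at most $-\theta N/n$. Its terms are independent, and each ranges over an interval of length at most $N^{1/4}$. By Hoeffding's inequality, the sum is positive with probability at most
$$\exp(-2\theta^2N^{1/2}/n^2)\le\exp(-2A^2N^{1/4}),$$
where we used $N^{1/4}\ge\lambda^{-2}=A^4/\theta^2$.

There are at most $N^n\le\exp(1.5AN^{1/4})$ non-leaf nodes. So with probability at least $1-1/A$, none of these sums is positive. In that case $2^{\sigma(v)/4}(1+1/n)^{-|v|}$ is a nonnegative supermartingale along a path drawn from $P_f$. Starting it at $u$ and stopping at a successor gives $P_f(H(u)\mid u)\le e\,2^{-2b}$. ∎

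### 5.3 Planting Too Many Likely Codewords

For a short message $s$, define
$$G(s)=\mathbb E\big[\bar\pi_{P_f}(s)\,\mathbf 1[f\text{ regular}]\ \big|\ \text{all non-root checkpoints on the path to }y_s\text{ are heavy}\big].$$
The conditioning is different for each message. The key step is to compare all these quantities with a single random target.

**Lemma 5.4.** *For almost every $z$, we have $\sum_{s\text{ short}}p^{J_s}G(s)\le4\Gamma$.*

*Proof.* **The planted target.** Draw weights $f_0$ as above, and write $P^0=P_{f_0}$. Mark the root. Recursively, mark each successor of a marked checkpoint independently with probability $p$.

For a marked node $u$ and a leaf $y$ at or below it, set $\phi_u(y)=1$ unless the path to $y$ passes through a marked successor $v$ of $u$. In that case, set
$$\phi_u(y)=\begin{cases}\sqrt\lambda/f_0(v)&\text{if $u$ is the root},\\ 1/f_0(v)&\text{otherwise.}\end{cases}$$
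Let $\bar\phi_u=\mathbb E_{P^0}[\phi_u\mid u]$, and define
$$P^*(y)=P^0(y)\prod_{u\text{ marked, on the path to }y}\frac{\phi_u(y)}{\bar\phi_u}.$$
The function $\phi_u$ is constant on the leaves of each successor of $u$. By induction from the leaves, the product of the factors at or below any marked node has conditional mean one given that node. Hence $P^*$ is a distribution. Each factor lies in $[\lambda,1/\lambda]$, and at most $n$ factors differ from one. So $d(P^*,Q)\le2nb\ln2$, and $P^*$ is a target. It does not depend on any particular message.

**A hybrid for one message.** Fix a short $s$. Let $u_0,u_1,\dots,u_J$ be the checkpoints on the path to $y_s$, where $u_0$ is the root and $J=J_s$. Condition on all of them being marked, which has probability $p^J$. This is a spine decomposition of the kind used for branching processes (Lyons et al., 1995).

Obtain $f$ from $f_0$ by making $u_1,\dots,u_J$ heavy, and put $P=P_f$. Then $f$ has the conditional law in the definition of $G(s)$.

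Call a successor of one of $u_0,\dots,u_J$ a *side node* if it is not on the path to $y_s$. No side node lies below another. Call a marked side node a *decoy*. Given $f_0$, each side node is a decoy with probability $p$. Define
$$P^\circ(y)=\begin{cases}P(v)\,P^*(y\mid v)&\text{if $y$ is at or below a decoy }v,\\ P(y)&\text{otherwise.}\end{cases}$$

**The hybrid is linked to the planted target.** Suppose that $f$ is regular. Passing from $f_0$ to $f$ changes at most one child of each node. It therefore multiplies each one-step normalizer by a number in $[1,1+1/(\lambda N)]$, and the product of these numbers along any path lies in $[1,2]$. Since also $f_0\le f$, every checkpoint $u$ satisfies
$$P^0(H(u)\mid u)\le2P(H(u)\mid u)\le2e\lambda^2.$$
It follows that $|\bar\phi_u-1|\le2e\lambda$ for each marked $u$. As $n\lambda<A^{-4}$, any product of the $\bar\phi_u$ along a path lies in $[3/4,4/3]$.

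Take any leaf $y$, and let $u_i$ be the last of $u_0,\dots,u_J$ on its path. Let $v$ be the decoy on that path if there is one, and let $v=y$ otherwise. For some $\nu\in[1,2]$,
$$P(v)=\frac{P^0(v)}{\nu\prod_{t=1}^if_0(u_t)},\qquad P^*(v)=P^0(v)\prod_{t=0}^i\frac{\phi_{u_t}(y)}{\bar\phi_{u_t}}.$$
The weights of $u_1,\dots,u_i$ cancel in the ratio, which leaves
$$\frac{P^*(y)}{P^\circ(y)}=\frac{P^*(v)}{P(v)}=\frac{\nu}{\prod_{t=0}^i\bar\phi_{u_t}}\times\begin{cases}\phi_{u_0}(y)&\text{if }i=0,\\ \sqrt\lambda\,\phi_{u_i}(y)&\text{if }i\ge1.\end{cases}$$
The first factor lies in $[3/4,8/3]\subset[1/e,e]$. The second lies in $[\sqrt\lambda,1/\sqrt\lambda]$ and equals one outside $H=H(u_0)$. Thus $\xi=\ln(P^*/P^\circ)$ satisfies
$$|\xi|\le\Delta:=\tfrac b2\ln2+1\ \text{ everywhere},\qquad|\xi|\le1\ \text{ outside }H.$$
In particular, the distance between $P^\circ$ and $P^*$ does not grow with $J$.

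Join them by the curve $P_t\propto P^\circ e^{t\xi}$. We have $P^\circ(H)=P(H)\le e\lambda^2$. So the normalizer of $P_t$ is at least $1/3$, and $P_t(H)\le3e^2\lambda^{3/2}$. Using $\Delta\le\lambda^{-1/2}$, we obtain $|\mathbb E_{P_t}\xi|\le1+3e^2\lambda\le2$. Therefore
$$|\partial_t\ln P_t(y)|=|\xi(y)-\mathbb E_{P_t}\xi|\le\tfrac b2\ln2+3.$$
Moreover, $d(P_t,Q)\le2nb\ln2+\Delta+2\le3nb\ln2\le K\ln2$. So the curve consists of targets, and $P^\circ$ and $P^*$ are linked. Only finitely many such pairs arise as $z$ varies. By (5), for almost every $z$,
$$\bar\pi_{P^\circ}(s)\le2\Gamma\,\pi_{P^*}(s).\tag{7}$$

**The encoder rarely notices the hybrid.** The targets $P$ and $P^\circ$ answer a call identically unless its node is at or below a decoy. Fix $f_0$ with $f$ regular, and fix coins for which the encoder on $P$ sends $s$ within $A^2$ calls. Each called node is at or below at most one side node. The run therefore meets a decoy with probability at most $A^2p=1/2$, and so
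$$\mathbb E_{\rm marks}\,\bar\pi_{P^\circ}(s)\ge\tfrac12\bar\pi_P(s).\tag{8}$$

**Counting.** Combine (7) and (8), average over $f_0$, and restore the probability $p^{J_s}$ of the conditioning. This gives
$$\mathbb E\,\pi_{P^*}(s)\ge\frac{p^{J_s}G(s)}{4\Gamma}.$$
The lemma follows because $\sum_s\pi_{P^*}(s)\le1$. ∎

### 5.4 Proof of Theorem 5.1

Run the encoder of Lemma 5.2 on the random target $P_f$. Consider the event that all of the following hold:

- the message is short;
- at most $A^2$ calls are made;
- $f$ is regular;
- the path to the decoded output contains no light node.

By (6) and Lemma 5.4, for almost every $z$ this event has probability at most
$$\sum_{s\text{ short}}\theta^{J_s}G(s)\le4\Gamma(\theta/p)^{j_*}\le4\cdot2^{L(b/2+6a)-L(b/2+8a)}\le\frac1A.$$

The second condition fails with probability at most $1/A$, by Markov's inequality. The third fails with probability at most $1/A$, by Lemma 5.3. For each $f$, the decoded law is within $\beta$ of $P_f$, so the fourth fails with probability at most $\beta+3/A$. Hence
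$$\mathbb P[|S|\le\ell_0]\le\beta+6/A.$$
It follows that $\ell\ge(1-\beta-6/A)\ell_0$, which implies the theorem. ∎

## 6 Completing the Tradeoff

*Proof of Theorem 3.1.* **Tradeoff.** To prove (3), take
$$A=T,\qquad b=6\log T,\qquad g=\lceil8b/(\kappa w)\rceil,\qquad W=gw,\qquad m=\lfloor n/g\rfloor.$$
Then $W\le w+48\kappa^{-1}\log T$. If $m=0$, then $nw<W$ and (3) is trivial.

Otherwise, the given code yields a code for $m$ steps of $W$ bits. Split each large step into $g$ symbols and append $n-mg$ uniform symbols. Each call of the given code can be answered with one call in the large-step model.

We have $b\le W/8$ and $3mb\le K$, so Theorem 5.1 applies with $j_*=11L$. Since $mW\ge nw-W$ and $m\le A$, it gives
$$\ell\ge(1-\beta)nw-W-6W-22LW-\tfrac98W\ge(1-\beta)nw-31LW.$$
This proves (3). Together with $\mathrm{Sav}\le nw$, it gives the upper bound on the saving.

For the matching code, now put $g=\min\{n,1+\lfloor\log(T/n)/w\rfloor\}$ and $W=gw$. Use $m=\lceil n/g\rceil$ groups of at most $g$ steps. The conditional law of a group can be read with at most $2^{(g-1)w}\le T/n$ calls, so the encoder makes at most $T$ calls. Since $T\ge n^2$,
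$$W\ge\min\{nw,(w+\log T)/3\}.$$
Apply Theorem 4.1 with $\alpha=2$ and $j=\min\{m,\lfloor(L-3)/4\rfloor\}$. The privacy factor is at most $L$. Since $W/2\le nw/m\le W$, the saving is at least
$$j\big((1-\kappa)W/2-O(\log(W+1))\big).$$
For large $n$, this is at least $(1-\kappa)jW/4$. Finally, $jW\ge\min\{nw,LW/11\}$.

**Leading constant.** Theorem 5.1 with $A=T$ and $b=K/(3n)$ gives $\mathrm{Sav}\le(1+o(1))Lw/2$, and trivially $\mathrm{Sav}\le nw$.

Conversely, apply Theorem 4.1 with $m=n$, $\alpha=1+w^{-1/2}$ and $j=\min\{n,\lfloor(L-3)/(2\alpha)\rfloor\}$. This code makes $n$ calls. Since $\gamma_\alpha=O(\sqrt w)$ and $K/n=o(w)$, it saves $(1-o(1))jw$ bits.

**Continuous steps.** For any $w$, partition the space of each step into $2^w$ cells of equal reference probability. Every finite target lifts to a continuous one whose density ratio is constant on products of cells. A continuous code thus gives a finite code with the same $L$, $T$ and $\beta$, and with no greater length.

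Apply Theorem 5.1 with $b=K/(3n)$ and $A=\max\{16,n,T,K/n\}$. Dividing by $w$ and letting $w\to\infty$ gives
$$L\ge2n\Big(1-\beta-\frac6A\Big)\frac{b-5a}{b+16a}=(2(1-\beta)-o(1))\,n.$$
The matching code is stepwise PPR with $j=m=n$. ∎

Combining the lower bound with the approximate guarantee separates the two notions of privacy.

**Corollary 6.1.** *Assume (2), and let $w=1$, $K=n/2$, $\delta=n^{-\log n}$ and $L=16\lceil\ln(1/\delta)\rceil$. There is an exact $(L\epsilon,\delta)$-DP black-box code of length $n/2+o(n)$ that makes at most $n^2$ calls. For large $n$, every exact $L\epsilon$-DP black-box code of length at most $0.9n$ needs $2^{\Omega(n/\log^2n)}$ expected calls in the worst case.*

*Proof.* For the first claim, use Theorem 4.1 with $\alpha=2$, $j=m$ and groups of at most $1+\lfloor\log n\rfloor$ steps. The overhead is $O(n\log\log n/\log n)$. For the second, apply (3) with $\max\{T,n^2\}$ in place of $T$. ∎

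## 7 Discussion and Future Directions

For black-box codes under pure DP, adding up privacy costs across steps cannot be avoided by a better analysis or a better codebook. In the regimes of Theorem 3.1, grouping the steps as coarsely as the call budget allows and applying PPR to the groups is optimal up to constants. In the continuous regime, even the factor $2$ per step is necessary.

A scalable compressor whose certificate does not grow with the number of steps must therefore relax pure privacy or use structure in the mechanism. Theorem 4.1 shows that the first option requires no change to stepwise PPR. The second remains available, because our hard targets have general conditional laws. They are not the Gaussian or Laplace mean shifts used in current codecs, and we prove no lower bound for those families.

Three questions remain open: the leading constant when $\log T$ is comparable to or larger than $K/n$, the optimal dependence on $\delta$, and the tradeoff for codes that call other images when pixels take only a few values.

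## References

- Agustsson, E. and Theis, L. Universally quantized neural compression. *NeurIPS*, 2020.
- Bang, J. and Lee, S. What the collector learns from compressed randomized response. arXiv:2612.26805, 2026.
- Bassily, R. and Smith, A. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.
- Block, A. and Polyanskiy, Y. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.
- Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- Feldman, V. and Talwar, K. Lossless compression of efficient private local randomizers. *ICML*, 2021.
- Flamich, G., Güner, Ö. S., Liu, Y., and Gündüz, D. Scalable differentially private data compression via diffusion and stochastic codes. arXiv:2607.03392, 2026.
- Flamich, G. and Wells, L. Some notes on the sample complexity of approximate channel simulation. *ISIT Workshops*, 2024.
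- Hardt, M. and Talwar, K. On the geometry of differential privacy. *STOC*, 2010.
- John, F. and Nirenberg, L. On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics*, 14, 1961.
- Linder, E., Raskhodnikova, S., Smith, A., and Steinke, T. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.
- Liu, Y., Chen, W.-N., Özgür, A., and Li, C. T. Universal exact compression of differentially private mechanisms. *NeurIPS*, 2024. arXiv:2405.20782.
- Lyons, R., Pemantle, R., and Peres, Y. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 23, 1995.
- Shah, A., Chen, W.-N., Ballé, J., Kairouz, P., and Theis, L. Optimal compression of locally differentially private mechanisms. *AISTATS*, 2022. arXiv:2111.00092.
- Shahmiri, A. M., Ling, C. W., and Li, C. T. Communication-efficient Laplace mechanism for differential privacy via random quantization. *ICASSP*, 2024. arXiv:2309.06982.
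- Theis, L., Salimans, T., Hoffman, M. D., and Mentzer, F. Lossy compression with Gaussian diffusion. arXiv:2206.08889, 2022.
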